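# How close to randomized is a residualized continuous treatment? A sharp bound for log-concave data

Claude

*Autonomous unpublished manuscript*

## Abstract

Some methods for continuous intervention replace a treatment $X$ by its residual $R=X-E[X|\mathbf Z]$ and then treat $R$ as randomized. However, $R$ is only mean independent of the covariates $\mathbf Z$, and their mutual information can be arbitrarily large. We prove that if $(X,\mathbf Z)$ has a log-concave density, this mutual information is at most Euler's constant $\gamma=0.5772\ldots$, whatever the number of covariates. The constant is optimal, and we determine the equality cases. We also find the optimal constant for convex bodies in each dimension, treat joint intervention, and bound the confounding bias of regression on the residual. The proof uses a symmetrization built from the harmonic mean of the two tails of a distribution.

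## 1 Introduction

A causal effect can be read from a regression when the treatment is assigned independently of everything else that affects the outcome. For observational data, a common substitute is to subtract from the treatment its conditional expectation given the covariates. In a partially linear model, mean independence of the residual is enough [Robinson 1988; Chernozhukov et al. 2018]. For more general outcome models, full independence is sometimes assumed [Schäper 2025].

[Kitazawa 2022] proposed to obtain independence by construction. That algorithm residualizes the treatments on the covariates, then successively on one another, and regresses the outcome on the resulting variables one at a time. Its justification infers independence of $\xi$ and $\eta$ from $E[\xi|\eta]=E[\xi]$, which is not valid. This suggests a quantitative question: **how much dependence can residualization leave behind?** Without assumptions there is no bound. We answer the question for log-concave distributions, which allow nonlinear regression functions, heteroscedasticity, skewness and convex constraints on the treatment.

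The closest earlier results are entropy inequalities. Without covariates, the entropy of a log-concave variable is bounded below in terms of its moments [Bobkov and Madiman 2011; Madiman, Nayar and Tkocz 2021]. The multivariate version is the slicing theorem [Klartag and Lehec 2025], whose sharp form is given in the preprint [OpenAI 2026]. Applied to $(X,\mathbf Z)$, it bounds $I(R;\mathbf Z)$ by a quantity linear in the dimension of $\mathbf Z$.

Two special cases are accessible from known results.

- If all conditional laws of $X$ are symmetric, residualization is Steiner symmetrization and preserves log-concavity. The inequality $h(p)\le 1-\log\|p\|_\infty$ of [Bobkov and Madiman 2011] then gives $I(R;\mathbf Z)\le1$.
- For an independent copy $X'$ of a log-concave $X$, one has $h(X+X')\le h(X)+\gamma$ [Ky and Dang 2027] and $h(X-X')\le h(X)+\log2$ [Melbourne and Tkocz 2021]. Adding these gives $I(R;Z)\le\gamma$ for the particular covariate $Z=X+X'$.

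In this paper, we prove $I(R;\mathbf Z)\le\gamma$ for every log-concave distribution in every dimension. The main obstacle is that $(R,\mathbf Z)$ need not be log-concave. We therefore replace $2|R|$ by an auxiliary variable, the *harmonic gap*. It has a log-concave tail, and it can be compared sharply with both $E|R|$ and $h(X|\mathbf Z)$.

The paper has five sections. Section 2 fixes notation. Section 3 defines the harmonic gap and states the results. Section 4 gives examples showing that the constant is attained and that the hypotheses matter. Section 5 concludes. Proofs are in the appendix.

## 2 Notation and Definitions

The treatments are $\mathbf X=(X_1,\dots,X_n)\in\mathbb R^n$, the covariates are $\mathbf Z\in\mathbb R^d$, and the outcome is $Y$. We call $(\mathbf X,\mathbf Z)$ *log-concave* if it has a density $f$ on $\mathbb R^{n+d}$ with $\log f$ concave. We write $M(\mathbf z)$ for the density of $\mathbf Z$. The conditional density and conditional mean of $\mathbf X$ are $p_{\mathbf z}$ and $m(\mathbf z)$.

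Differential entropy, mutual information and relative entropy are denoted by $h$, $I$ and $\mathrm{KL}$. Logarithms are natural. The law $\mathrm{Lap}(b)$ has density $e^{-|r|/b}/(2b)$. The letter $C$ denotes absolute constants.

**Definition 1 (Residualized treatments).** Let $\mathbf R=\mathbf X-m(\mathbf Z)$. Define
$$
\widetilde X_k=(1-P_{k-1})\cdots(1-P_1)R_k,\qquad P_j=E[\,\cdot\,|\widetilde X_j],
$$
$$
X_k^*=X_k-E[X_k|\mathbf Z,X_1,\dots,X_{k-1}].
$$

The vector $\widetilde{\mathbf X}$ is produced by Algorithm 1 of [Kitazawa 2022] when every regression is exact. The vector $\mathbf X^*$ is the variant in which each regression uses all earlier variables together. For $n=1$, both equal $R$.

For $\mathbf W=\widetilde{\mathbf X}$ or $\mathbf X^*$, we measure the distance from a randomized design by the total correlation
$$
\mathrm{TC}(\mathbf W,\mathbf Z)=\mathrm{KL}\big(P_{\mathbf W,\mathbf Z}\,\|\,P_{W_1}\otimes\cdots\otimes P_{W_n}\otimes P_{\mathbf Z}\big).
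$$
In both cases $W_k-X_k$ is a function of $\mathbf Z,X_1,\dots,X_{k-1}$, so the transformation is a bijection preserving Lebesgue measure. Hence
$$
\mathrm{TC}(\mathbf W,\mathbf Z)=\sum_k h(W_k)-h(\mathbf X|\mathbf Z).\tag{1}
$$
All entropies here are finite for log-concave data.

## 3 Main Theorem

### 3.1 The harmonic gap

Let $H(\alpha,\beta)=4\alpha\beta/(\alpha+\beta)$ be twice the harmonic mean, with $H(0,0)=0$.

**Definition 2 (Harmonic gap).** Let $p$ be a log-concave density on $\mathbb R$ with distribution function $F$. Its harmonic gap is a positive random variable $D_p$ with
$$
P(D_p>r)=G_p(r):=\sup_x H\big(F(x),\,1-F(x+r)\big),\qquad r\ge0.
$$

The appendix shows that this defines a distribution, and that for $X\sim p$,
$$
E D_p\ge2E|X-EX|,\qquad E\log D_p\le h(p)-1.
$$
Both are equalities for uniform $p$. The appendix also shows that $EG_{p_{\mathbf Z}}(r)$ is log-concave in $r$ whenever $(X,\mathbf Z)$ is log-concave. These three properties give the main theorem.

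### 3.2 Main theorem

**Theorem 1.** Let $n=1$, let $(X,\mathbf Z)$ be log-concave, and put $b=E|R|$. Then
$$
h(X|\mathbf Z)\ge 1-\gamma+\log(2b).\tag{2}
$$
Equivalently,
$$
I(R;\mathbf Z)+\mathrm{KL}\big(P_R\,\|\,\mathrm{Lap}(b)\big)\le\gamma.\tag{3}
$$
In particular, $I(R;\mathbf Z)\le\gamma$. We have $I(R;\mathbf Z)=\gamma$ if and only if $p_{\mathbf Z}$ is almost surely uniform on an interval and $R$ has a Laplace law. This occurs for every $d\ge1$.

The left side of (3) is the relative entropy of $(X,\mathbf Z)$ with respect to the model "$m(\mathbf Z)$ plus independent Laplace noise". Thus every log-concave distribution is within $0.833$ bits of an additive noise model.

For convex bodies, the optimal constants form the classical sequence increasing to $\gamma$.

**Theorem 2.** If $(X,\mathbf Z)$ is uniform on a convex body in $\mathbb R^{1+d}$, then
$$
I(R;\mathbf Z)\le 1+\frac12+\cdots+\frac1d-\log(d+1).
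$$
Equality holds for the simplex $\{x\ge0,\ z_i\ge0,\ x+\sum z_i\le1\}$.

The next theorem covers joint intervention. Its bounds do not depend on $d$.

**Theorem 3.** Let $(\mathbf X,\mathbf Z)$ be log-concave. Then

1. $\mathrm{TC}(\mathbf X^*,\mathbf Z)\le n\gamma$;
2. $I(\widetilde{\mathbf X};\mathbf Z)\le4n$;
3. $\mathrm{TC}(\widetilde{\mathbf X},\mathbf Z)\le\frac n2\log n+Cn$.

For every $d\ge n$, there is a log-concave distribution for which all three quantities equal $n\gamma$.

### 3.3 Confounding bias

Let $n=1$ and let $Y$ be integrable. Assume no unmeasured confounding, in the sense that $\mu(x,\mathbf z)=E[Y|do(X=x),\mathbf Z=\mathbf z]$ is a version of $E[Y|X=x,\mathbf Z=\mathbf z]$. Put
$$
\Delta(r,\mathbf z)=\mu(m(\mathbf z)+r,\mathbf z)-E[Y|\mathbf Z=\mathbf z].
$$
The average causal effect of assigning the dose $m(\mathbf Z)+r$, relative to the observed assignment, is $\theta_{do}(r)=E\Delta(r,\mathbf Z)$. The last regression in the algorithm of [Kitazawa 2022] learns instead
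$$
\theta(r)=E\big[Y-E[Y|\mathbf Z]\,\big|\,R=r\big].
$$

**Corollary 1.** Suppose that $(X,\mathbf Z)$ is log-concave and that
$$
\log Ee^{s(\Delta(r,\mathbf Z)-\theta_{do}(r))}\le s^2\sigma^2/2\qquad\text{for all }r,s\in\mathbb R.
$$
Then $E[(\theta(R)-\theta_{do}(R))^2]\le2\gamma\sigma^2$.

The root mean square bias is therefore at most $1.08\,\sigma$, where $\sigma$ measures the heterogeneity of the effect.

## 4 Examples and Discussion

**The extremal distribution.** Let $f(x,z)=\frac12e^{-z}\mathbf 1\{|x|<z\}$. Then $R=X\sim\mathrm{Lap}(1)$, the covariate has density $ze^{-z}$, and $X$ is uniform on $(-Z,Z)$ given $Z$. Since $E\log Z=1-\gamma$,
$$
I(R;Z)=1+\log2-E\log(2Z)=\gamma.
$$
Appending independent Gaussian covariates gives an example for each $d$.

**Log-concavity must be joint.** Let $Z,\xi$ be independent standard Gaussians, and let $X=e^{aZ}\xi$. The law of $Z$ and every conditional law of $X$ are Gaussian, and $R=X$. Nevertheless, as $a\to\infty$,
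$$
I(R;Z)\ge I(aZ+\log|\xi|;Z)\ge h(aZ)-h(\log|\xi|)\to\infty.
$$

**Linear regression is not enough.** Let $\mathbf Z$ be standard Gaussian and let $X=|\mathbf Z|^2/2+\xi$, with $\xi$ an independent standard exponential. The joint density is proportional to $e^{-x}\mathbf 1\{x>|\mathbf z|^2/2\}$, so it is log-concave. The treatment has law $\mathrm{Gamma}(d/2+1)$ and is uncorrelated with $\mathbf Z$. Its linear regression residual therefore has mutual information $h(X)-1=\frac12\log d+O(1)$ with $\mathbf Z$.

**Residualization can destroy log-concavity.** If $f\propto e^{-x}\mathbf 1\{0<x<z<1\}$, the support of $(R,Z)$ has upper boundary $r=z-1+z/(e^z-1)$. This function is strictly convex, so the support is not convex. Inequalities for log-concave vectors therefore cannot simply be applied to $(R,Z)$.

Our results concern exact conditional expectations, and errors from learning them are additional. They also do not imply that an additive formula in $R$ and $\mathbf Z$ recovers $\mu$, since such a formula omits interactions even when $R$ is independent of $\mathbf Z$.

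## 5 Conclusion

Residualization does not randomize a continuous treatment. For log-concave data, however, the largest dependence it can leave is exactly Euler's constant, for any number of covariates. For $n$ treatments and $d\ge n$, regression on all earlier variables has the exact worst case $n\gamma$.

We have not determined the best constant in part 2 of Theorem 3, or whether the logarithm in part 3 is necessary.

## A Proof of Theorems

We use the following known results. Only the first is needed for Theorem 1.

**(F1)** [Prékopa 1973] Integrating a log-concave function over some of its variables gives a log-concave function. The same holds, directly from the definition, for taking a supremum.

**(F2)** [Fradelizi 1997] A log-concave density $p$ on $\mathbb R^n$ with mean $m$ satisfies $p(m)\ge e^{-n}\|p\|_\infty$.

**(F3)** [Colesanti 2006] A log-concave density $p$ on $\mathbb R^n$ satisfies $\int\sup_x\sqrt{p(x)p(x+r)}\,dr\le4^n$.

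### A.1 Lemmas

In Lemmas 1–5, $p$ is a log-concave density on $\mathbb R$. Following [Bobkov 1996], put $J(u)=p(F^{-1}(u))$ for $0<u<1$. This function is positive, and it is concave because $J'=(\log p)'\circ F^{-1}$ almost everywhere. Moreover,
$$
(F^{-1})'=1/J,\qquad h(p)=-\int_0^1\log J.
$$
Positivity and concavity imply that $J(u)/u$ is nonincreasing and $J(u)/(1-u)$ is nondecreasing. Hence, for almost all $\alpha,\beta\in(0,\frac12)$,
$$
\eta_1:=\alpha\,(\log J)'(\alpha)\in[-1,1],\qquad
\eta_2:=-\beta\,(\log J)'(1-\beta)\in[-1,1].
$$

Consequently, for $0<c<1/(4J(\frac12))$, the equations
$$
\frac{\alpha^2}{J(\alpha)}=\frac{\beta^2}{J(1-\beta)}=c\tag{4}
$$
have unique solutions $\alpha,\beta\in(0,\frac12)$. Their logarithms are increasing bi-Lipschitz functions of $\log c$, and both $\alpha$ and $\beta$ run from $0$ to $\frac12$.

Put $g=H(\alpha,\beta)$, which runs from $0$ to $1$. Almost everywhere,
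$$
A:=\frac{d\log\alpha}{d\log c}=\frac1{2-\eta_1},\qquad
B:=\frac{d\log\beta}{d\log c}=\frac1{2-\eta_2},\qquad
\frac{d\log g}{d\log c}=\frac{\beta A+\alpha B}{\alpha+\beta},\tag{5}
$$
with $A,B\in[\frac13,1]$. We regard $\alpha,\beta,c$ as functions of $g$, and define
$$
\delta(g)=F^{-1}(1-\beta)-F^{-1}(\alpha)=\int_\alpha^{1-\beta}\frac{du}{J(u)}.
$$
All functions differentiated below are locally Lipschitz, so almost everywhere derivative bounds suffice.

**Lemma 1.**

1. If $\alpha',\beta'\in(0,1)$ and $H(\alpha',\beta')=g\in(0,1)$, then $F^{-1}(1-\beta')-F^{-1}(\alpha')\le\delta(g)$.
2. The harmonic gap exists and has the law of $\delta(U)$, with $U$ uniform on $(0,1)$.
3. The function $\delta$ is convex, and $\log\delta$ is integrable.

*Proof.* The function $a\mapsto-F^{-1}(1/a)$ on $(1,\infty)$ has derivative $u^2/J(u)$, where $u=1/a$. This increases with $u$, so the function is concave. Similarly, $a\mapsto F^{-1}(1-1/a)$ is concave. By (4), their tangents at $1/\alpha$ and $1/\beta$, respectively, both have slope $c$. Adding the tangent inequalities gives
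$$
F^{-1}(1-\beta')-F^{-1}(\alpha')\le\delta(g)+4c\left(\frac1{H(\alpha',\beta')}-\frac1g\right)\tag{6}
$$
for all $\alpha',\beta'\in(0,1)$. This proves part 1.

Take $\alpha'=F(x)$ and $\beta'=1-F(x+\delta(g))$. If both are positive, the left side of (6) equals $\delta(g)$, so $H(\alpha',\beta')\le g$. Otherwise $H(\alpha',\beta')=0$. The value $g$ is attained at $x=F^{-1}(\alpha)$, and therefore $G_p(\delta(g))=g$.

The function $\delta$ decreases continuously and strictly from the length $L\le\infty$ of the support to $0$. Also $G_p(0)=1$, and $G_p=0$ on $[L,\infty)$. This proves part 2.

By (4), $d\delta=c\,d(1/\alpha+1/\beta)=c\,d(4/g)$. Thus
$$
-\delta'(g)=\frac{4c}{g^2}=\frac14\left(J(\alpha)^{-1/2}+J(1-\beta)^{-1/2}\right)^2.\tag{7}
$$
Since $\eta/(2-\eta)\ge\eta/2$ on $[-1,1]$, the derivative of the sum in parentheses with respect to $\log c$ is
$$
-\frac{\sqrt c}{2}\left(\frac{\eta_1}{\alpha(2-\eta_1)}+\frac{\eta_2}{\beta(2-\eta_2)}\right)
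\le-\frac{\sqrt c}{4}\big((\log J)'(\alpha)-(\log J)'(1-\beta)\big)\le0.
$$
The last step uses concavity of $\log J$. Hence $\delta$ is convex.

Finally, (7) gives $\delta(g)\ge(1-g)/\sup J$. The bounds $\alpha,\beta\ge g/4$ and $J(u)\ge2J(\frac12)\min(u,1-u)$ give $\delta(g)\le\log(2/g)/J(\frac12)$. So $\log\delta$ is integrable. ∎

**Lemma 2.** If $X\sim p$ has mean $m$, then $ED_p\ge2E|X-m|$.

*Proof.* Put $u=F(m)$. For $0<g<4u(1-u)$, the numbers $\alpha'=g/(4(1-u))$ and $\beta'=g/(4u)$ satisfy $H(\alpha',\beta')=g$. By Lemma 1,
$$
\delta(g)\ge\big(F^{-1}(1-\beta')-m\big)+\big(m-F^{-1}(\alpha')\big).
$$
Integrate over these $g$, and use $\delta\ge0$ for the others. We obtain
$$
ED_p\ge4u\,E(X-m)_++4(1-u)\,E(m-X)_+=2E|X-m|,
$$
because both expectations equal $\frac12E|X-m|$. ∎

We next prove the entropy inequality when $J$ is affine. In that case $\log p$ is affine on its support.

**Lemma 3.** If $J$ is affine, then $E\log D_p\le h(p)-1$, with equality exactly when $p$ is uniform.

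*Proof.* If $p$ is uniform on an interval of length $L$, then $\delta(g)=L(1-g)$, and equality holds.

Otherwise, since $E\log D_p-h(p)$ is invariant under invertible affine maps, we may take $p(x)\propto e^x$ on $(-L,0)$, with $0<L\le\infty$. Fix $0<r<L$. As $x$ runs over $(-L,-r)$, the pair $(\alpha',\beta')=(F(x),1-F(x+r))$ runs over all positive solutions of
$$
e^{r/2}\alpha'+e^{-r/2}\beta'=S,\qquad S=\cosh(r/2)-\coth(L/2)\sinh(r/2).
$$
By Cauchy–Schwarz, the minimum of $1/\alpha'+1/\beta'$ is $4\cosh^2(r/4)/S$. Hence $G_p(r)=S/\cosh^2(r/4)$.

Put $T=\tanh(D_p/4)$, $\tau=\tanh(L/4)$ and $\lambda=2\coth(L/2)$. The formula becomes
$$
P(T>t)=1-\lambda t+t^2,\qquad0\le t\le\tau.
$$
Since $\sinh(D_p/4)=T/\sqrt{1-T^2}$, integration by parts gives
$$
\begin{aligned}
E\log\big(4\sinh(D_p/4)\big)
&=\log(4\tau)-\int_0^\tau(\lambda-t)\,dt+\int_0^\tau\frac{t(1-\lambda t+t^2)}{1-t^2}\,dt\\
&=\log(4\tau)+\int_0^\tau\frac{2t-\lambda}{1-t^2}\,dt.
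\end{aligned}
$$
This equals $\log(2\sinh\frac L2)-\frac L2\coth\frac L2$ when $L<\infty$, and $0$ when $L=\infty$. In both cases it is exactly $h(p)-1$. Now use $4\sinh(r/4)>r$ for $r>0$. ∎

To reduce the general case to Lemma 3, we use the weight
$$
\kappa(u)=\frac1{J(u)}\int_0^1\mathbf 1\{\alpha(g)<u<1-\beta(g)\}\frac{dg}{\delta(g)}.
$$
By Tonelli's theorem, $\int_0^1\kappa=1$.

**Lemma 4.** There are $0<u_1<\frac12<u_2<1$ such that $\kappa>1$ on $(u_1,u_2)$ and $\kappa\le1$ elsewhere.

*Proof.* By reflection, it suffices to consider $u\le\frac12$. With $K(g)=\int_0^g ds/\delta(s)$, we have
$$
\kappa(\alpha)=K(g)/J(\alpha).
$$

First consider the endpoints. By (7), $\delta(g)=O(1-g)$ as $g\to1$. Thus $\kappa(\alpha)\to\infty$ as $\alpha\to\frac12$, and $\kappa(\frac12)=\infty$. At the other end, $K\le g/\delta\le4\alpha/\delta$ and
$$
\delta\ge\int_\alpha^{1/2}\frac{du}{J(u)}\ge\frac{\alpha}{J(\alpha)}\log\frac1{2\alpha}.
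$$
Hence $\kappa(\alpha)\to0$ as $\alpha\to0$.

Next we show that $\kappa$ increases wherever it is at least $1$. Convexity gives $\delta(s)\ge\delta(g)+|\delta'(g)|(g-s)$, so
$$
y:=K|\delta'|\le\log\big(1+g|\delta'|/\delta\big).
$$
Therefore
$$
\frac{d\log K}{d\log g}=\frac{g|\delta'|/\delta}{y}\ge\frac{e^y-1}{y}\ge e^{y/2}.
$$
Put $k=(\alpha+\beta)/\beta$. Equations (4) and (7) give $J(\alpha)|\delta'|=k^2/4$, and thus $y=\kappa k^2/4$. From (4), (5) and $B\ge A/3$,
$$
\frac{d\log g}{d\log c}\ge A\,\frac{k+2}{3k},\qquad
\frac{d\log J(\alpha)}{d\log c}=2A-1\le A.
$$
It follows that, almost everywhere on $\{\kappa\ge1\}$,
$$
\frac{d\log\kappa(\alpha)}{d\log c}\ge A\left(e^{k^2/8}\,\frac{k+2}{3k}-1\right)>0.
$$
For the last inequality, use $(k+2)^2\ge8k$ and $e^t\ge et$ to get
$$
\left(\frac{3k}{k+2}\right)^4\le\frac{81}{64}k^2<\frac e2k^2\le e^{k^2/2}.
$$
So once $\kappa$ exceeds $1$, it stays above $1$ up to $u=\frac12$. Together with the endpoint limits, this proves the lemma. ∎

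**Lemma 5.** Every log-concave $p$ satisfies $E\log D_p\le h(p)-1$, with equality exactly when $p$ is uniform.

*Proof.* Let $J_0$ be the affine function agreeing with $J$ at $u_1$ and $u_2$. By concavity, $J\ge J_0$ between these points and $J\le J_0$ outside them. The function $J_0$ is positive on $(0,1)$, since it interpolates positive values inside and dominates $J$ outside. By Lemma 4,
$$
(\kappa-1)\log(J/J_0)\ge0\quad\text{almost everywhere}.\tag{8}
$$

Let $p_0$ be a density whose quantile function has derivative $1/J_0$. It is covered by Lemma 3. Let $\delta_0$ be its function from Lemma 1. Apply part 1 of that lemma to $p_0$, using the pair $\alpha(g),\beta(g)$ belonging to $p$. This gives
$$
\frac{\delta_0(g)}{\delta(g)}\ge\int_\alpha^{1-\beta}\frac{J(u)}{J_0(u)}\,\frac{du}{J(u)\delta(g)}.
$$
The measure $du/(J(u)\delta(g))$ is a probability measure on $(\alpha,1-\beta)$. Take logarithms, apply Jensen's inequality, and integrate over $g$. With (8), we obtain
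$$
E\log D_{p_0}-E\log D_p\ge\int_0^1\kappa\log\frac J{J_0}\ge\int_0^1\log\frac J{J_0}=h(p_0)-h(p).
$$
Fubini's theorem applies because $\log(J/J_0)$ is integrable on $(0,1)$ and bounded on $[u_1,u_2]$, while $\kappa\le1$ outside that interval. Lemma 3 now gives
$$
E\log D_p-h(p)\le E\log D_{p_0}-h(p_0)\le-1.
$$

If equality holds, Lemma 3 makes $J_0$ constant. Equality in Jensen's inequality for almost every $g$ makes $J/J_0$ constant. Hence $p$ is uniform. The converse is in Lemma 3. ∎

**Lemma 6.** Let $n=1$ and let $(X,\mathbf Z)$ be log-concave. Let $D$ have the law of $D_{p_{\mathbf z}}$ given $\mathbf Z=\mathbf z$. Then $G(r)=P(D>r)$ is log-concave on $[0,\infty)$, and
$$
E\log D\ge\log ED-\gamma.
$$

*Proof.* By (F1), the functions
$$
F_-(x,\mathbf z)=\int_{-\infty}^xf(s,\mathbf z)\,ds,\qquad
F_+(x,\mathbf z)=\int_x^\infty f(s,\mathbf z)\,ds
$$
are jointly log-concave. Since $H$ is homogeneous of degree one,
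$$
G(r)=\int\sup_xH\big(F_-(x,\mathbf z),F_+(x+r,\mathbf z)\big)\,d\mathbf z.
$$
The function $\log H(e^s,e^t)=\log4-\log(e^{-s}+e^{-t})$ is concave and increasing in each variable. So the expression under the supremum is log-concave in $(x,r,\mathbf z)$. By (F1), $G$ is log-concave. In particular, $a=ED$ is finite.

The rest is the classical comparison with an exponential law [Barlow and Proschan 1965]. The function $\log G(r)+r/a$ is concave and vanishes at $0$, and $G(r)-e^{-r/a}$ has integral zero. Hence this difference either vanishes identically or changes sign once, from positive to negative, at some $r_0\in(0,\infty)$. An exponential variable of mean $a$ has expected logarithm $\log a-\gamma$, which settles the first case. In the second case,
$$
E\log D-(\log a-\gamma)
=\int_0^\infty\frac{G(r)-e^{-r/a}}r\,dr
=\int_0^\infty\big(G(r)-e^{-r/a}\big)\left(\frac1r-\frac1{r_0}\right)dr\ge0.\qquad∎
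$$

The last lemma is used only for joint intervention.

**Lemma 7.** Let $(\mathbf X,\mathbf Z)$ be log-concave. The density $p_{\mathbf R}$ of $\mathbf R$ is bounded above by an even log-concave function $q$ satisfying
$$
q(0)\ge e^{n/2-h(\mathbf X|\mathbf Z)},\qquad
\int q\le(4\sqrt e)^n,\qquad
q(0)^{3/4}\int q^{1/4}\le e^{3.3n}.
$$

*Proof.* Put
$$
q(r)=e^{n/2}\int\sup_x\sqrt{f(x,\mathbf z)f(x+r,\mathbf z)}\,d\mathbf z.
$$
It is even, and it is log-concave by (F1). It is finite because log-concave densities decay exponentially. Choosing $x=m(\mathbf z)$ and using (F2) gives
$$
q(r)\ge\int_{\{M>0\}} f(m(\mathbf z)+r,\mathbf z)\,d\mathbf z=p_{\mathbf R}(r).
$$
Next, $q(0)=e^{n/2}E\|p_{\mathbf Z}\|_\infty\ge e^{n/2}Ee^{-h(p_{\mathbf Z})}$, so Jensen's inequality gives the first bound. The second follows from (F3) applied to each $p_{\mathbf z}$. For the third, integrate $q(0)^{3/4}q(r)^{1/4}\le q(r/4)$ and use $16\sqrt e<e^{3.3}$. ∎

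### A.2 Proofs of the theorems and the corollary

*Proof of Theorem 1.* Apply Lemma 5 to each $p_{\mathbf z}$, then Lemma 6, and then Lemma 2 to each $p_{\mathbf z}$:
$$
h(X|\mathbf Z)\ge1+E\log D\ge1-\gamma+\log ED\ge1-\gamma+\log(2b).
$$
This is (2). It is equivalent to (3) because
$$
I(R;\mathbf Z)=h(R)-h(X|\mathbf Z),\qquad
\mathrm{KL}(P_R\|\mathrm{Lap}(b))=1+\log(2b)-h(R).
$$

If $I(R;\mathbf Z)=\gamma$, then (3) makes $R$ Laplace. Equality must also hold in Lemma 5 almost surely, so $p_{\mathbf Z}$ is almost surely uniform.

Conversely, suppose these two conditions hold. Then $D$ has the law of $2|R|$, which is exponential, and all the inequalities above are equalities. Section 4 gives an example for each $d$. ∎

*Proof of Theorem 2.* Let $L(\mathbf z)$ be the length of the chord over $\mathbf z$. It is concave on the projection of the body. Given $\mathbf Z$, the residual is uniform on $(-L/2,L/2)$. With $D=2|R|$, we have $h(R)=h(D)$ and $h(X|\mathbf Z)=1+E\log D$. Hence
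$$
I(R;\mathbf Z)=h(\log D)-1.
$$

The pair $(D,\mathbf Z)$ is uniform on the convex body $\{0\le s\le L(\mathbf z)\}$. By the Brunn–Minkowski inequality,
$$
\chi(s)=1-P(D>s)^{1/(d+1)}
$$
is convex on the support of $D$. It is strictly increasing there and vanishes at $0$, so $s\chi'(s)\ge\chi(s)$. The variable $V=\chi(D)$ has density $(d+1)(1-v)^d$ on $(0,1)$, and a change of variables gives
$$
h(\log V)=h(\log D)+E\log\frac{D\chi'(D)}{\chi(D)}\ge h(\log D).
$$
Finally,
$$
h(\log V)=h(V)-E\log V=-\log(d+1)+\frac d{d+1}+\sum_{j=1}^{d+1}\frac1j.
$$
Subtracting $1$ gives the stated bound. For the simplex, $\chi(s)=s$, so equality holds. ∎

*Proof of Theorem 3.* By (F1), each $(X_1,\dots,X_k,\mathbf Z)$ is log-concave. Theorem 1 gives
$$
h(X_k^*)-h(X_k|\mathbf Z,X_1,\dots,X_{k-1})\le\gamma.
$$
Summing over $k$ and using (1) proves part 1.

For part 2, note that $\widetilde{\mathbf X}$ is a triangular bijective function of $\mathbf R$. Hence $I(\widetilde{\mathbf X};\mathbf Z)=h(\mathbf R)-h(\mathbf X|\mathbf Z)$. By Jensen's inequality and Lemma 7,
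$$
h(\mathbf R)\le\frac43\log\int p_{\mathbf R}^{1/4}\le4.4n-\log q(0)\le3.9n+h(\mathbf X|\mathbf Z).
$$

For part 3, the operator $S_k=(1-P_{k-1})\cdots(1-P_1)$ is a linear contraction of $L^2$. It annihilates $R_j$ for $j<k$, since $S_{j+1}R_j=(1-P_j)\widetilde X_j=0$. Therefore $\|\widetilde X_k\|_2$ is at most the distance from $R_k$ to the linear span of $R_1,\dots,R_{k-1}$. The product of these distances is $(\det\operatorname{Cov}\mathbf R)^{1/2}$. The Gaussian maximum entropy bound gives
$$
\sum_kh(\widetilde X_k)\le\frac n2\log(2\pi e)+\frac12\log\det\operatorname{Cov}\mathbf R.\tag{9}
$$

Let $\Omega$ be the closure of $\{q\ge e^{-n}q(0)\}$, a symmetric convex body. By Lemma 7,
$$
|\Omega|\le\frac{e^n\int q}{q(0)}\le C^ne^{h(\mathbf X|\mathbf Z)}.
$$
If $\|r\|_\Omega>t\ge1$, log-concavity gives $q(r)\le e^{-tn}q(0)$. Thus
$$
P(\|\mathbf R\|_\Omega>t)\le e^{-3tn/4}q(0)^{3/4}\int q^{1/4}\le e^{n(3.3-3t/4)},
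$$
and so $E\|\mathbf R\|_\Omega^2\le C$.

By John's ellipsoid theorem, $\Omega\subset\Lambda B_2^n\subset\sqrt n\,\Omega$ for some invertible linear map $\Lambda$, where $B_2^n$ is the unit ball. Then $E|\Lambda^{-1}\mathbf R|^2\le C$. The arithmetic–geometric mean inequality and $|B_2^n|\ge(2/\sqrt n)^n$ give
$$
(\det\operatorname{Cov}\mathbf R)^{1/2}\le|\det\Lambda|\,(C/n)^{n/2}\le C^n|\Lambda B_2^n|\le C^nn^{n/2}e^{h(\mathbf X|\mathbf Z)}.
$$
Together with (1) and (9), this proves part 3.

Finally, take $n$ independent copies of the extremal pair in Section 4, and append $d-n$ independent Gaussian covariates. Then $\widetilde{\mathbf X}=\mathbf X^*=\mathbf X$, and all three quantities equal $n\gamma$. ∎

*Proof of Corollary 1.* We use the standard decoupling argument, as in [Russo and Zou 2020]. The tower property gives $\theta(r)=E[\Delta(r,\mathbf Z)|R=r]$. By the variational formula for relative entropy, for $P_R$-almost every $r$ and all $s$,
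$$
s\big(\theta(r)-\theta_{do}(r)\big)\le\mathrm{KL}(P_{\mathbf Z|R=r}\|P_{\mathbf Z})+s^2\sigma^2/2.
$$
Optimizing over $s$ gives
$$
(\theta(r)-\theta_{do}(r))^2\le2\sigma^2\,\mathrm{KL}(P_{\mathbf Z|R=r}\|P_{\mathbf Z}).
$$
The average of the right side over $R$ is $2\sigma^2I(R;\mathbf Z)$, which is at most $2\gamma\sigma^2$ by Theorem 1. ∎
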